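# Finite Sums of Sobolev or Matérn Priors Adapt Beyond Their Regularity Only on Countable Sets in Diagonal Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mildly ill-posed problem $\hat Y=Kx+U$ with Gaussian noise, and Gaussian priors that are diagonal in the singular basis of the whitened operator. The prior variances are assumed to decay no faster than $j^{-2s}$ and to cross each power law a bounded number of times. This covers sums of any number of extended $g$-priors, and sums of a fixed number of Matérn priors, with all parameters unknown and exponents at most $s$. For every hyperprior and every penalized marginal likelihood rule, we prove that the minimax exponent is attained at only countably many smoothness levels above $s$. Neither assumption on the variances can be dropped.

For sums of $g$-priors these levels form a well-ordered set, and we determine how far above $s$ it can accumulate to any given order. With $m\ge2$ fixed exponents its order type is at most $\omega^{m-1}+1$. For suitable exponents, an explicit noise-dependent hyperprior attains this order type with no logarithmic loss in the rates.

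## 1. Introduction

Let $\mathcal X$ and $\mathcal Y$ be separable Hilbert spaces. We want to recover $x\in\mathcal X$ from
$$\hat Y=Kx+U,\qquad U\sim\mathcal N(0,\delta\Sigma),\tag{1.1}$$
where $K:\mathcal X\to\mathcal Y$ is bounded, $\Sigma$ is an injective covariance operator, and $\delta\downarrow0$.

Florens and Simoni [2] treat (1.1) with the extended $g$-prior $\mathcal N(0,\delta\alpha^{-1}L^{-2s})$, where $L$ generates a Hilbert scale. Let $a$ be the degree of ill-posedness and $\beta$ the smoothness of $x$. They show that the posterior mean $\hat x_\alpha$ is minimax for $s\le\beta\le2s+a$ when $\alpha$ is tuned to $\beta$. They then select $\alpha$ by marginal likelihood, state an oracle inequality that is uniform over ellipsoids (their Theorem 3.2), and suggest hyperpriors on $\alpha$ (their Remarks 3.1 and 3.2). What is unusual in this programme is that it seeks adaptation *above* the index $s$ of the prior.

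The plain marginal likelihood is known to undersmooth in that range; see Wahba [14] for splines and Szabó, van der Vaart and van Zanten [12] for the direct problem. Rousseau and Szabó [10] show that hierarchical Bayes inherits its rates, under mass conditions on the hyperprior. The adaptation results for random scales in [5, 13] do not go beyond $s$. One can go further with an unbounded regularity parameter [7], or by replacing the likelihood with a risk estimate [11]. Kou [8] shows that such risk criteria have no empirical Bayes interpretation.

These results leave open whether a better hyperprior, together with more hyperparameters, can deliver the adaptation sought in [2]. We answer this question in two parts.

First, we prove a lower bound with no condition on the hyperprior, which may depend on $\delta$ and on the radius of the ellipsoid. For the families described in the abstract, the minimax exponent is attained at only countably many $\beta>s$, and a power of $\delta$ is lost somewhere on every interval. The reason is that optimality at $2^k$ suitably clustered levels forces the selected spectrum to carry a number of bits proportional to $k$.

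Second, countable cannot be improved to finite. Adding *rougher* components to a $g$-prior can make it exactly minimax at infinitely many levels *smoother* than all of its components. For such sums we obtain matching bounds on the size of the set of optimal levels and on the location of its accumulation points.

The next two subsections specify the model and the priors. Section 2 contains the lower bounds, Section 3 the constructions, and Section 4 the proofs.

We write $\lesssim$ and $\asymp$ for bounds up to constants independent of $\delta$, $j$ and the hyperparameter. Throughout,
$$n=1/\delta,\qquad p=a+s,\qquad b=a+\beta,\qquad t=t(\beta)=\frac1{2b+1},$$
and a subscript on $\beta$ carries over to $b$ and $t$. For $E\subset\mathbb R$ we put $E^{(0)}=E$ and let $E^{(k+1)}$ be the set of accumulation points of $E^{(k)}$. The first infinite ordinal is $\omega$.

### 1.1. Sampling distribution

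We work with geometric spectra and a common eigenbasis.

**ASSUMPTION A.** *The operator $T=\Sigma^{-1/2}K$ is defined on $\mathcal X$. There is an orthonormal basis $(\psi_j)$ such that $L\psi_j=\ell_j\psi_j$ and $T^*T\psi_j=\lambda_j^2\psi_j$, with $\ell_j\asymp j$, $\lambda_j\asymp j^{-a}$ and $a\ge0$.*

With $x_j=\langle x,\psi_j\rangle$, a sufficient statistic is
$$Z_j=y_j+\xi_j,\qquad y_j=\sqrt n\,\lambda_jx_j,\qquad \xi_j\ \text{i.i.d. }\mathcal N(0,1).$$
The minimax squared risk over $\mathcal X_\beta(R)=\{x:\|L^\beta x\|^2\le R\}$ has order
$$\rho_\beta=n^{-2\beta t}=n^{(2a+1)t-1},$$
see [1]. We centre the priors and the ellipsoids at zero.

### 1.2. Prior measure and main assumptions

Let $x\mid\theta\sim\mathcal N(0,\delta\Omega_\theta)$, where $\Omega_\theta\psi_j=v_j(\theta)\psi_j$ and $\sum_jv_j(\theta)<\infty$. The family $(\Omega_\theta)_{\theta\in\Theta}$ may depend on $\delta$, but the constants below may not.

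**ASSUMPTION B.1.** *There is $s>1/2$ such that $v_i(\theta)\lesssim(j/i)^{2s}v_j(\theta)$ for $i\le j$.*

**ASSUMPTION B.2.** *There are an integer $D\ge1$ and sequences $\tilde v_j(\theta)\asymp v_j(\theta)$ such that, for all $\theta$, $A>0$ and $z\in\mathbb R$, the sequence $j\mapsto\mathbf 1\{\tilde v_j(\theta)>Aj^{z}\}$ changes value at most $D$ times.*

**EXAMPLE 1.** *Sums of extended $g$-priors.* Let $S\subset(1/2,\infty)$ be compact with maximum $s$. For a finite positive measure $\theta$ on $S$, put
$$\Omega_\theta=\int_SL^{-2\sigma}\,\theta(d\sigma).\tag{1.2}$$
The prior of [2] is the case $S=\{s\}$. A finite $S$ gives a variance components model, and point masses give a prior with unknown scale and regularity. The function $\log\int j^{-2\sigma}\theta(d\sigma)$ is convex in $\log j$, so both assumptions hold, with $D=2$.

**EXAMPLE 2.** *Sums of Matérn priors.* Let $\Omega_\theta=\sum_{i=1}^mA_i(\kappa_i^2+L^2)^{-\sigma_i}$, where $A_i\ge0$, $\kappa_i\ge0$ and $\sigma_i\in(1/2,s]$ are all unknown. Take $\tilde v_j=\max_iA_i(\kappa_i\vee j)^{-2\sigma_i}$. Each term is log-concave in $\log j$, so it exceeds a given power law on an interval. Both assumptions hold, with $D=2m$.

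Write
$$w_j=\lambda_j^2v_j,\qquad r_j=\frac1{1+w_j},\qquad f_j=1-r_j.$$
Given $(\theta,Z)$, the $y_j$ are independent $\mathcal N(f_jZ_j,f_j)$. The marginal likelihood is
$$\Lambda_\theta(Z)=\prod_j(1+w_j)^{-1/2}\exp(f_jZ_j^2/2).$$

A *procedure* selects $\hat\theta\sim Q(\cdot\mid Z)$ in one of two ways.

* **(H)** $Q(d\theta\mid Z)\propto\Lambda_\theta(Z)\pi_\delta(d\theta)$, for any hyperprior $\pi_\delta$ with a proper posterior.
* **(E)** $Q$ is the point mass at a measurable maximizer of $\log\Lambda_\theta(Z)-\mathrm{pen}_\delta(\theta)$, for any deterministic penalty with values in $(-\infty,\infty]$. The maximum is assumed finite and attained.

Its output $\tilde x$ is either a draw from the resulting posterior of $x$, or the mean of that posterior. Our lower bounds therefore cover both posterior contraction and point estimation.

## 2. Main results

**DEFINITION 1.** *Fix $R>0$. The* adaptation set *$\mathcal A$ of a procedure consists of all $\beta>0$ such that, for every $\varepsilon>0$,*
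$$\sup_{x\in\mathcal X_\beta(R)}P_x\big(\|\tilde x-x\|^2>n^\varepsilon\rho_\beta\big)\to0 .$$

The limit may be taken along any fixed sequence $\delta\downarrow0$. The definition tolerates logarithmic losses.

### 2.1. A lower bound for all hyperpriors

**THEOREM 2.1.** *Under Assumptions A, B.1 and B.2, every procedure has $\mathcal A\subset(0,2p]$. For each $\gamma>s$ there is a constant $C=C(a,s,\gamma)$ such that*
$$\mathcal A^{(k)}\cap(\gamma,\infty)=\emptyset\qquad\text{for all }k>CD.$$
*In particular, the closure of $\mathcal A\cap(s,\infty)$ is countable.*

The failure is polynomial, uniformly over procedures.

**COROLLARY 1.** *Let Assumptions A, B.1 and B.2 hold.*

*(i) For every open interval $J\subset(s,\infty)$ there are $\kappa,\delta_0>0$ and a finite set $J_0\subset J$ such that, for $\delta<\delta_0$, every procedure satisfies*
$$\max_{\beta\in J_0}\ \sup_{x\in\mathcal X_\beta(R)}\rho_\beta^{-1}\,\mathbf E_x\|\tilde x-x\|^2\ge\delta^{-\kappa}.$$

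*(ii) For every $0<\beta<2p$ and $\bar\alpha>0$ there are $\kappa,\delta_0>0$ such that, for $\delta<\delta_0$, every procedure satisfies*
$$\sup_{x\in\mathcal X_\beta(R)}\frac{\mathbf E_x\|\tilde x-x\|^2}{\inf_{0<\alpha\le\bar\alpha}\mathbf E_x\|\hat x_\alpha-x\|^2}\ge\delta^{-\kappa}.$$

Thus the uniform oracle inequality (3.4) of [2] does not hold. It cannot be restored by any hyperprior, even after enlarging the family to Example 1 or 2.

**REMARK 2.1.** Assumption B.1 cannot be dropped: power laws with unbounded exponent satisfy B.2 and adapt to every $\beta$, up to slowly varying factors [7]. Theorem 3.2 shows that B.2 cannot be dropped either.

### 2.2. Sums of extended $g$-priors

For the family (1.2) the bound can be made sharp. For $-a<\sigma<\beta$ define
$$F_\beta(\sigma)=\frac{a+\sigma}{1+2(\beta-\sigma)}-a .$$
This function is increasing in $\sigma$, decreasing in $\beta$, and smaller than $\sigma$. It satisfies
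$$\frac{\beta-F_\beta(\sigma)}{a+F_\beta(\sigma)}=(2b+1)\,\frac{\beta-\sigma}{a+\sigma}.\tag{2.1}$$
A *$\beta$-ladder of length $k$* is a sequence $\sigma_0,\dots,\sigma_k$ in $S$ with
$$\sigma_0<\beta,\qquad\sigma_{i+1}\le F_\beta(\sigma_i),\qquad\beta\le2(a+\sigma_k).$$
Let $\beta^*_k$ be the supremum of $s$ and of all $\beta>s$ that admit such a ladder.

**THEOREM 2.2.** *Under Assumption A, every procedure based on the family (1.2) has the following properties.*

*(i) $\mathcal A^{(k)}\subset[0,\beta^*_k]$ for every $k\ge0$.*

*(ii) Suppose that $\mathcal A$ contains some $\beta_+>s$, and put $\beta_-=\max\{F_{\beta_+}(s),0\}<s$. For every $\gamma>\beta_-$, the set $\mathcal A\cap[\gamma,\infty)$ is well ordered, with order type less than $\omega^\omega$.*

*(iii) If $S$ has $m\ge2$ elements, the order type of $\mathcal A\cap[s,\infty)$ is at most $\omega^{m-1}+1$.*

By (ii), optimality at one level above $s$ also destroys it at all but countably many levels in $(\beta_-,s]$.

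## 3. Hyperpriors that attain the bounds

### 3.1. Exact rates on infinite sets

Fix $k\ge1$ and $s<\beta_+<\beta_k^*$. Take a ladder for some $\beta>\beta_+$ and replace its first term by $s$. By the monotonicity of $F$,
$$\sigma_0=s,\qquad \sigma_{l+1}<F_{\beta_+}(\sigma_l),\qquad\beta_+\le2(a+\sigma_k).\tag{3.1}$$
For a small $\eta>0$ and $I\subset\{1,2,\dots\}$ with $|I|\le k$, define $\beta_I$ by
$$t_I=t_++\sum_{i\in I}\eta^i .$$
Let $E$ be the set of all these $\beta_I$. By induction on $k$, it has order type $\omega^k+1$, and its maximum $\beta_+$ lies in $E^{(k)}$.

Let $m_\delta$ be the largest integer with $\eta^{m_\delta}\ge(\log n)^{-1/2}$, and put $H=n^{1-2pt_+}\log n$. Form a list $(N_i,p_i)_{i\ge1}$ in two parts:

1. the pairs $(n^{t_I},a+\sigma_{|I|})$ with $I\subset\{1,\dots,m_\delta\}$ and $|I|\le k$, in increasing order of $t_I$;
2. the pairs $(2^lH,p)$ for $l=0,1,\dots$

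For a large constant $A$, the prior is
$$x\mid i\sim\mathcal N\Big(0,\ \delta\sum_{u\le i}N_u^{2p_u}L^{-2(p_u-a)}\Big),\qquad\pi_\delta(i)\propto e^{-AN_i}.\tag{3.2}$$
Weights of this form are standard in Bayesian model averaging [4]. What matters here is the choice of components.

**THEOREM 3.1.** *Let Assumption A hold, let $k\ge1$ and $s<\beta_+<\beta^*_k$, and define $\beta_-$ as in Theorem 2.2. For $\eta$ small and $A$ large enough, $E\subset(s,\beta_+]$ and the posterior $\Pi$ of (3.2) satisfies*
$$\sup_{x\in\mathcal X_\beta(R)}\mathbf E_x\int\|x'-x\|^2\,\Pi(dx'\mid Z)=\mathcal O(\rho_\beta)$$
*for every $R>0$ and every $\beta\in(0,\beta_-)\cup E$.*

**REMARK 3.1.** It follows that the thresholds $\beta_k^*>s$, $k\ge1$, and the endpoint $\beta_-$ in Theorem 2.2 cannot be lowered. The order type $\omega^{m-1}+1$ is attained whenever $\beta^*_{m-1}>s$. This holds if $S$ consists of $s$ and its first $m-1$ iterates under $F_\beta$, with $\beta$ slightly above $s$. If $S$ is a nondegenerate interval, every $\beta_k^*$ exceeds $s$, so the bound $\omega^\omega$ is also optimal. We do not decide whether $\beta_k^*$ itself can belong to $\mathcal A^{(k)}$.

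For instance, take $a=1$ and $S=\{1,2\}$, so that $\beta_1^*=9/4$. The optimal levels can accumulate at any prescribed point of $(2,9/4)$, and at no point above $9/4$.

### 3.2. Spectra with many crossings

Bounded regularity alone does not cause saturation. The next construction uses one scale per dyadic block, in the spirit of block priors [3].

**THEOREM 3.2.** *Let Assumption A hold and $s>1/2$. There are a family satisfying B.1 and a hyperprior, both depending on $\delta$, such that a posterior draw satisfies*
$$\sup_{x\in\mathcal X_\beta(R)}P_x\big(\|\tilde x-x\|^2>(\log n)^5\rho_\beta\big)\to0$$
*for every $R>0$ and every $\beta\in[s,2p]$.*

## 4. Proofs

Signals and indices are deterministic but may depend on $\delta$. We abbreviate "with probability tending to one" to w.h.p. We write $X\preceq B$ if, for every $\varepsilon>0$, $X\le n^\varepsilon B$ w.h.p. Unless indicated otherwise, $w_j,r_j,f_j$ are evaluated at $\hat\theta$. Assumption B.1 gives
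$$w_i\lesssim(j/i)^{2p}w_j,\qquad i\le j.\tag{4.1}$$

The first lemma eliminates the hyperprior. It is a multivariate form of the classical monotone likelihood ratio argument [6].

**LEMMA 1.** *Let $x$ and $x'$ differ in a bounded number of coordinates. Suppose that, for an index $j$ and fixed $e>e'>0$,*
$$y_j^2\asymp n^e,\qquad y_j'^2+\sum_{i\ne j:\,y_i\ne y_i'}(y_i^2+y_i'^2)\lesssim n^{e'}.$$
*Generate $Z,Z'$ from the same noise $\xi$, and select $\hat\theta,\hat\theta'$ independently given $\xi$. Then, for a constant $C$, w.h.p.*
$$r_j(\hat\theta')\ge r_j(\hat\theta)-Cn^{e'-e}.$$

*Proof.* Put
$$\Delta=\log\frac{\Lambda_{\hat\theta}(Z')\Lambda_{\hat\theta'}(Z)}{\Lambda_{\hat\theta}(Z)\Lambda_{\hat\theta'}(Z')}=\frac12\sum_i\big(r_i(\hat\theta)-r_i(\hat\theta')\big)(Z_i^2-Z_i'^2).$$
In case (E), adding the two optimality inequalities gives $\Delta\le0$.

In case (H), let $\bar\Lambda=\int\Lambda_\theta\,d\pi_\delta$. Given $\xi$, the mean of $\Lambda_{\hat\theta}(Z')/\Lambda_{\hat\theta}(Z)$ is $\bar\Lambda(Z')/\bar\Lambda(Z)$, and the other factor has the reciprocal mean. Hence $\mathbf E\exp\Delta=1$.

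In both cases $\Delta\le\log n$ w.h.p. Also, w.h.p., $Z_j^2-Z_j'^2\asymp n^e$ and the other differences are $\mathcal O(n^{e'})$. Since $0\le r_i\le1$, the claim follows. ∎

**LEMMA 2.** *Let $\beta\in\mathcal A$, and let $x\in\mathcal X_\beta(R)$ be supported on indices at most $n^t$. Then, for any index $j\le n^t$,*
$$1/r_j\preceq(n^t/j)^{2p},\qquad r_j^2y_j^2\preceq n^t(n^t/j)^{2a}.\tag{4.2}$$

*Proof.* Write $\tilde y_i=\sqrt n\lambda_i\tilde x_i$. Fix $\varepsilon>0$ and let $M=\lceil n^{t+\varepsilon}\rceil$, so that $\delta M^{2a+1}\ge n^{\varepsilon}\rho_\beta$. On the event $\{w_M\ge1\}$, (4.1) gives $f_i\ge c>0$ for $M<i\le2M$. At these indices $y_i=0$.

Suppose $\tilde x$ is a draw. On this event, given $(Z,\hat\theta)$, these $\tilde y_i$ are independent normal variables with variance at least $c$. With conditional probability tending uniformly to one, a quarter of them exceed $\sqrt c$ in absolute value. Then $\|\tilde x-x\|^2\gtrsim\delta M^{2a+1}$.

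Suppose $\tilde x$ is the mean. Then
$$\|\tilde x-x\|^2\gtrsim\delta M^{2a}\,Q(w_M\ge1\mid Z)^2\sum_{M<i\le2M}\xi_i^2 .$$
In both cases $\beta\in\mathcal A$ forces $P(w_M\ge1)\to0$. The first bound now follows from (4.1).

Next, $(\tilde y_j-y_j)^2\preceq n\lambda_j^2\rho_\beta\asymp n^t(n^t/j)^{2a}$. Moreover $\tilde y_j-y_j=-\tilde ry_j+\mathcal O_P(1)$, where $\tilde r=r_j$ for a draw and $\tilde r=\mathbf E(r_j\mid Z)$ for the mean. Markov's inequality gives $r_j\le n^\varepsilon\tilde r$ w.h.p., which proves the second bound. ∎

### 4.1. Proof of Theorem 2.1

Apply (4.2) to a fixed nonzero multiple of $\psi_1$. This gives $1-4pt\le(2a+1)t$, that is, $\beta\le2p$.

Now let $\mathcal T=t(\mathcal A\cap(\gamma,\infty))$, and suppose that $\mathcal A^{(k)}$ meets $(\gamma,\infty)$ for some $k\ge D$. Put $q=2/(\gamma-s)$ and choose $\eta>0$ with
$$\eta\le\tfrac12\min(1,q),\qquad 2p\eta\le1,\qquad(2a+1)\eta\le\gamma q,\qquad\eta\big(1+2(a+\gamma)q\big)\le1.$$

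*Step 1: a tree of levels.* To each binary word $u$ of length $|u|\le k$ we attach an open interval $J_u$ that meets $\mathcal T^{(k-|u|)}$. Start from a short interval around a point of $\mathcal T^{(k)}$.

Given $J_u$ with $|u|<k$, choose two points $z<z+d_u$ of $J_u\cap\mathcal T^{(k-|u|-1)}$. Choose also $t_u\in J_u\cap(z-\eta d_u,z)$. Set
$$J_{u0}=J_u\cap(t_u,\ t_u+\eta d_u),\qquad J_{u1}=J_u\cap(t_u+d_u,\ t_u+d_u+\eta d_u),$$
$$\tau_u=t_u-qd_u,\qquad e_u=t_u+2(a+\gamma)qd_u .$$
If $v$ strictly extends $u$ and $|v|<k$, then $d_v\le\eta d_u$ and $t_u<t_v<t_u+(1+\eta)d_u$. Hence
$$\tau_v>\tau_u,\qquad e_v\le t_u+2d_u.\tag{4.3}$$
All $\tau_u$ are positive if the first interval is short enough. For each leaf $I\in\{0,1\}^k$, choose $t_I\in J_I\cap\mathcal T$, with corresponding level $\beta_I$.

*Step 2: the signals.* Let $j_u=\lceil n^{\tau_u}\rceil$. Define $x^I$ by setting $y_{j_u}=n^{e_u/2}$ whenever $u0$ is a prefix of $I$. All other coordinates are zero.

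Such a coordinate contributes order $n^{e_u-1+2b_I\tau_u}$ to $\|L^{\beta_I}x^I\|^2$. This tends to zero, because
$$1-2b_I\tau_u=t_I+2b_I(t_I-\tau_u)>e_u .$$
So Lemma 2 applies to $x^I$ at level $\beta_I$.

Generate all $2^k$ data sets from the same noise, with conditionally independent selections $\hat\theta_I$. For $1\le i\le k$ and $u=(I_1,\dots,I_{i-1})$, define the slope
$$\chi_{I,i}=\frac{\log^+\big(j_u^{-2a}\tilde v_{j_u}(\hat\theta_I)\big)}{\log(n^{t_I}/j_u)} .$$
The numerator equals $\log(1/r_{j_u}(\hat\theta_I))+\mathcal O(1)$. By (4.2), all slopes lie in $[0,2p+1]$ w.h.p.

*Step 3: each slope detects one bit.* Let $I$ extend $u0$ and let $I'$ extend $u1$. Put $i=|u|+1$, $j=j_u$ and $d=d_u$. By (4.2),
$$1/r_j(\hat\theta_I)\preceq n^{2p(q+\eta)d},\qquad r_j(\hat\theta_I)^2\preceq n^{((2a+1)\eta-2\gamma q)d}\le n^{-\gamma qd}.$$
The second bound gives $\chi_{I,i}\ge\gamma/4$ w.h.p.

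By (4.3), Lemma 1 applies with $e=e_u$ and $e'=t_u+2d$. Since $e_u-2p(q+\eta)d\ge t_u+3d$, the first bound shows that $r_j(\hat\theta_{I'})\ge r_j(\hat\theta_I)/2$ w.h.p. On the other hand,
$$\frac{t_I-\tau_u}{t_{I'}-\tau_u}\le\frac{q+1/2}{q+1}.$$
Therefore, w.h.p.,
$$\chi_{I,i}-\chi_{I',i}\ge c:=\frac{\gamma}{9(q+1)}.\tag{4.4}$$

*Step 4: counting.* Fix a small $\delta$ and an outcome on which these finitely many events all hold. Let $I$ now be uniform on $\{0,1\}^k$, and put $\epsilon_i=1-2I_i$. Pairing the leaves that differ only in bit $i$, (4.4) gives
$$\mathbf E_I\sum_i\epsilon_i\chi_{I,i}\ge ck/2 .$$

For $z>0$, the inequality $\chi_{I,i}>z$ means $\tilde v_{j_u}(\hat\theta_I)>n^{zt_I}j_u^{2a-z}$. The indices $j_u$ increase along each branch. By B.2, the string $(\mathbf 1\{\chi_{I,i}>z\})_{i\le k}$ therefore belongs to the set $\mathcal B$ of strings with at most $D$ changes. This set has at most $2(\mathrm ek/D)^D$ elements.

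We use the standard maximal inequality $\mathbf E\max_{B\in\mathcal B}\sum_i\epsilon_iB_i\le\sqrt{2k\log|\mathcal B|}$, valid for any $\mathcal B\subset\{0,1\}^k$; see [9]. Integrating over $z\in(0,2p+1)$ yields
$$ck/2\le(2p+1)\sqrt{2k\big(\log2+D\log(\mathrm ek/D)\big)} .$$
Hence $k/D$ is bounded in terms of $a$, $s$ and $\gamma$.

Finally, a subset of $\mathbb R$ has only countably many isolated points. So a set with an empty derived set of finite order has countable closure. Letting $\gamma\downarrow s$ completes the proof. ∎

### 4.2. Proof of Corollary 1

Enumerate the rationals in $J$. If (i) fails, there are $\delta_l\downarrow0$ and procedures whose normalized risk at $\delta_l$ is below $\delta_l^{-1/l}$ at the first $l$ rationals. Pass to a subsequence on which these procedures have the same type. They define a single procedure along this sequence. By Markov's inequality its adaptation set is dense in $J$, which contradicts Theorem 2.1.

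For (ii), take $J=(\beta\vee s,2p)$. Choose $R'>0$ with $\mathcal X_{\beta'}(R')\subset\mathcal X_\beta(R)$ for all $\beta'\in J$. With $N=n^{t(\beta')}$ and $\alpha=N^{-2p}$, the $g$-prior has $r_j\lesssim(j/N)^{\beta'}$ and $f_j\lesssim1\wedge(N/j)^{2p}$. The risk of $\hat x_\alpha$ on $\mathcal X_{\beta'}(R')$ is thus $\mathcal O(N^{-2\beta'}+\delta N^{2a+1})=\mathcal O(\rho_{\beta'})$. Apply (i) with radius $R'$ and halve $\kappa$. ∎

### 4.3. Proof of Theorem 2.2

Put
$$W(\ell)=\int_S\ell^{-2(a+\sigma')}\hat\theta(d\sigma'),$$
so that $w_j\asymp W(j)$. Let $W_{>\sigma}$ be the same integral restricted to $\sigma'>\sigma$.

For $\beta\in\mathcal A$ and $0<h\le t$, the *test signal* $x^{\beta,h}$ is the positive multiple of $\psi_j$, $j=\lceil n^{t-h}\rceil$, on the boundary of $\mathcal X_\beta(R)$. It has $y_j^2\asymp n^{t+2bh}$, and we call $t+2bh$ its *height*. Under this signal, Lemma 2 gives
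$$W(n^t)\preceq1,\qquad1/W(n^{t-h})\preceq n^{-\beta h}.\tag{4.5}$$
Lemma 1 gives the following transfer rule.

**(T)** *If $z\ge0$ and $W(n^{t-h})\preceq n^z$ under $x^{\beta,h}$, then the same bound holds under every test signal of height less than $t+2bh-z$.*

Call $\sigma>-a$ a *ceiling* at $\beta>0$ if, for some $c>0$, we have $W_{>\sigma}(n^{t-c})\preceq1$ under every test signal of height at most $t+c$. Informally, the components smoother than $\sigma$ are unavailable near level $\beta$. The number $s$ is a ceiling at every level, and the levels at which a given $\sigma$ is a ceiling form an open set.

Suppose $\sigma$ is a ceiling at $\beta$. If $\beta_1\in\mathcal A$ is close to $\beta$ and $h$ is small, then under $x^{\beta_1,h}$
$$W(n^{t_1-h})\le W_{>\sigma}(n^{t-c})+n^{2(a+\sigma)h}W(n^{t_1})\preceq n^{2(a+\sigma)h}.\tag{4.6}$$

**LEMMA 3.** *(a) If $\sigma$ is a ceiling at a point $\beta>0$ of the closure of $\mathcal A$, then $\beta\le2(a+\sigma)$ and $\sigma\ge\min S$.*

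*(b) Let $\sigma<\beta$ be a ceiling at $\beta$, and let $\sigma'>F_\beta(\sigma)$. There is a neighbourhood $V$ of $\beta$ such that $\sigma'$ is a ceiling at every $\beta_2\in V$ lying strictly below some $\beta_1\in V\cap\mathcal A$.*

*(c) If $s<\beta_+\in\mathcal A$, every $\beta\in(\beta_-,\beta_+)$ has a ceiling smaller than $\min(s,\beta)$.*

*Proof.* (a) By openness it suffices to treat $\beta\in\mathcal A$. Comparing (4.5) and (4.6) gives $\beta\le2(a+\sigma)$. If $\sigma<\min S$, every number above $-a$ is a ceiling, which would force $\beta\le0$.

(b) By the definition of $F_\beta$, we can choose $q$ with
$$2(\beta-\sigma)q>1,\qquad(a+\sigma)q<(a+\sigma')(1+q).$$
Put $d=t_2-t_1>0$ and $h=qd$. For $V$ small, (4.6) holds and
$$t_1+2b_1h-2(a+\sigma)h=t_1+2(\beta_1-\sigma)qd>t_2 .$$
By (T), for small $c'>0$ we have $W(n^{t_1-h})\preceq n^{2(a+\sigma)qd}$ under all test signals of height at most $t_2+c'$. Under these signals,
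$$W_{>\sigma'}(n^{t_2-c'})\le n^{-2(a+\sigma')((1+q)d-c')}\,W(n^{t_1-h})\preceq1,$$
provided $c'$ is small enough.

(c) The signal $x^{\beta_+,t_+}$ has height $1$, and under it $W(1)\preceq n^{2pt_+}$. By (T), this bound holds at all heights below $1-2pt_+$. For $\beta\in(\beta_-,\beta_+)$ we have $t_+<t<1-2pt_+$. So there is $\sigma$ with $pt_+/t<a+\sigma<\min(p,b)$. It is a ceiling, because $W_{>\sigma}(n^{t-c})\le n^{-2(a+\sigma)(t-c)}W(1)$. ∎

**LEMMA 4.** *If $\sigma<\beta$ is a ceiling at a point $\beta>0$ of $\mathcal A^{(k)}$, there is a $\beta$-ladder of length $k$ with $\sigma_0\le\sigma$.*

*Proof.* By Lemma 3(a), $\sigma_0=\max(S\cap(-\infty,\sigma])$ exists, and it is again a ceiling. For $k=0$, Lemma 3(a) finishes the proof.

Let $k\ge1$ and $F_\beta(\sigma_0)<\sigma'<\beta$. Take an open $V$ as in Lemma 3(b), lying above $\sigma'$. It contains two points of $\mathcal A^{(k-1)}$. The larger one is in the closure of $\mathcal A$, so $\sigma'$ is a ceiling at the smaller one, say $\beta_2$. By induction there is a $\beta_2$-ladder $\sigma_1,\dots,\sigma_k$ with $\sigma_1\le\sigma'$.

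Let $\sigma'\downarrow F_\beta(\sigma_0)$ and shrink $V$ to $\beta$. Since $S$ is compact, a subsequence of these ladders converges. The limit, preceded by $\sigma_0$, is the required ladder. ∎

Part (i) of the theorem is Lemma 4 with $\sigma=s$.

For (ii), note that every $\beta\ge\gamma$ has a ceiling below $\beta$: use $s$ if $\beta>s$, and Lemma 3(c) otherwise.

Suppose that a strictly decreasing sequence in $\mathcal A$ converges to some $\beta\ge\gamma$. Let $\sigma_*$ be the infimum of the ceilings at $\beta$. Lemma 3(a) gives $\sigma_*\ge\min S$. Lemma 3(b), with $\beta_2=\beta$, gives $\sigma_*\le F_\beta(\sigma_*)<\sigma_*$, a contradiction. So $\mathcal A\cap[\gamma,\infty)$ is well ordered.

By (2.1), the $\beta$-ladders starting below a fixed $\sigma<\beta$ have bounded length. By Lemma 4, the nested compact sets $\mathcal A^{(k)}\cap[\gamma,\infty)$, $k\ge1$, therefore have empty intersection, so one of them is empty. Now a bounded well-ordered set of type $\omega^k$ has its supremum in its $k$th derived set. This follows by induction, on splitting it into $\omega$ consecutive blocks of type $\omega^{k-1}$. Part (ii) follows.

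For (iii), suppose that the order type is at least $\omega^{m-1}+2$. The initial segment of type $\omega^{m-1}$ has supremum $\beta\in\mathcal A^{(m-1)}$, and $s<\beta<\beta_+$ for some $\beta_+\in\mathcal A$. Lemmas 3(c) and 4 then produce $m$ distinct elements of $S\setminus\{s\}$, which is impossible. ∎

### 4.4. Proof of Theorem 3.1

Take $\eta\le1/4$ so small that all $t_I$ are below $t(s)$. The $t_I$ in the list are separated by at least $\eta^{m_\delta}/2$, and $t(s)<1-2pt_+$. Hence $N_{i+1}\ge2N_i$ for small $\delta$.

A superscript $i$ refers to the $i$th prior in (3.2). We have $w^i_j\asymp\sum_{u\le i}(N_u/j)^{2p_u}$. Since $2p_u-2a\ge2\sigma_k>1$, subadditivity gives
$$\sum_jf_j^i\le\sum_j\log(1+w_j^i)\le C_0N_i,\qquad\sum_j\lambda_j^{-2}f_j^i\lesssim N_i^{2a+1}.\tag{4.7}$$
Take $A\ge4C_0+10$. For $i<i'$ put $\Gamma_{i,i'}=\sum_j(r_j^i-r_j^{i'})y_j^2$.

**LEMMA 5.** *Let $x\in\mathcal X_\beta(R)$. Suppose that $N_i\asymp n^{t}$, that $\beta\le2p_i$, and that $\Gamma_{i,i'}\le N_{i'}$ for all $i'>i$. Then $\mathbf E_x\int\|x'-x\|^2\Pi(dx'\mid Z)\lesssim\rho_\beta$.*

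*Proof.* Write $Q_u=Q(u\mid Z)$, and set
$$X_u=\sum_jf_j^u\xi_j^2,\qquad V_u=\delta\sum_j\lambda_j^{-2}f_j^u(2\xi_j^2+1).$$
The quantity to be bounded is at most $\mathbf E\sum_uQ_u(2\|r^ux\|^2+V_u)$, where $r^ux$ has coordinates $r_j^ux_j$.

*Variance.* The $V_u$ increase with $u$, and $(\mathbf EV_u^2)^{1/2}\lesssim\delta N_u^{2a+1}$. So the indices $u\le i$ contribute $\mathcal O(\rho_\beta)$. For $u>i$,
$$Q_u\le Q_u/Q_i\le\exp(N_u+X_u-AN_u/2).$$
By (4.7), $\mathbf E\exp(X_u/4)\le\exp(C_0N_u/2)$. Hence $\mathbf EQ_u^2\le\mathbf EQ_u^{1/4}\le e^{-N_u}$. By the Cauchy–Schwarz inequality these indices contribute $\mathcal O(\delta)$.

*Bias.* For $u\ge i$ we have $r_j^u\le r_j^i\lesssim(j/N_i)^\beta$, so $\|r^ux\|^2\lesssim\rho_\beta$. For $u<i$, the inequality $Z_j^2\ge y_j^2/2-\xi_j^2$ gives
$$Q_u\le\exp\big(-\Gamma_{u,i}/4+X_i/2+(C_0+A)N_i\big).$$
Solve for $\Gamma_{u,i}$ and use $\sum_{u<i}Q_u\log(1/Q_u)\le i\le N_i$. This yields $\mathbf E\sum_{u<i}Q_u\Gamma_{u,i}\lesssim N_i$.

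Hölder's inequality gives
$$\|(r^u-r^i)x\|^2\lesssim(\delta\Gamma_{u,i})^{\beta/b}R^{a/b}.$$
By Jensen's inequality, the extra bias from the indices $u<i$ is $\mathcal O((\delta N_i)^{\beta/b})=\mathcal O(\rho_\beta)$. ∎

It remains to find, for each $\beta$, an index $i$ that satisfies the conditions of Lemma 5.

*The case $\beta<\beta_-$.* Here $n^t/H\to\infty$. Choose $i$ with $C_1n^t\le N_i<2C_1n^t$, so that $p_i=p$. Since $b\le p$, we have $r^i_j\lesssim(j/N_i)^{2b}$. Hence $\Gamma_{i,i'}\lesssim RnN_i^{-2b}$, and $\Gamma_{i,i'}\le N_i$ if $C_1$ is large.

*The case $\beta=\beta_I$.* For small $\delta$ the set $I$ appears in the list; let $i$ be its index. Then $\beta\le2p_i$ by (3.1). If $i'$ is in the second part of the list,
$$\Gamma_{i,i'}\le\sum_jr_j^1y_j^2\lesssim nN_1^{-2p}\|L^sx\|^2=o(H).$$

Now let $u>i$ be the index of a set $J$ in the first part. We claim that, for some $c>0$,
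$$nj^{-2b_I}(r_j^{u-1}-r_j^u)\lesssim N_u\exp(-c\sqrt{\log n})\qquad\text{for all }j.\tag{4.8}$$
Multiplying by $j^{2\beta_I}x_j^2$ and summing over $j$ and $i<u\le i'$ then gives $\Gamma_{i,i'}=o(N_{i'})$, uniformly in $i'$ and $x$, as required.

To prove (4.8), let $i_0$ be the least element of the symmetric difference of $I$ and $J$. It belongs to $J$, because $t_J>t_I$. Put $G=I\cap[1,i_0)$, $l=|G|$ and $d=t_J-t_G$. Then
$$|J|\ge l+1,\qquad d\ge\eta^{m_\delta},\qquad0\le t_I-t_G\le2\eta d.$$
Let $P=a+\sigma_l$, $P'=a+\sigma_{l+1}$ and $\nu=(b_+-P)/(P-P')$. By (3.1), $2P'\nu<1$. Since $2P'>1$, it follows that $0<\nu<1$.

Consider $j=n^{t_G-h}$ with $h\ge0$. Since $b_I\le b_+$,
$$nj^{-2b_I}=n^{t_I+2b_I(t_I-t_G+h)}\le n^{t_G+2\eta d/t_++2b_+h}.\tag{4.9}$$
The $i$th prior contains the component of $G$, so $r_j^i\lesssim n^{-2Ph}$. Since $p_u\le P'$, we also have $w_j^u-w_j^{u-1}\lesssim n^{2P'(d+h)}$. Therefore
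$$r_j^{u-1}-r_j^u\le r_j^i\min\{1,\,r_j^i(w_j^u-w_j^{u-1})\}\le(r_j^i)^{1+\nu}(w_j^u-w_j^{u-1})^\nu\lesssim n^{-2b_+h+2P'\nu d}.$$
The left side of (4.8) is thus $\mathcal O(n^{t_G+(2P'\nu+2\eta/t_+)d})$. The same bound holds for $j>n^{t_G}$, by (4.9) at $h=0$ and $r_j^{u-1}\le1$.

Choose $\eta$ and $c>0$ so that $2P'\nu+2\eta/t_+\le1-c$ for every $l<k$. The bound becomes $\mathcal O(N_un^{-cd})$, which proves (4.8). ∎

### 4.5. Proof of Theorem 3.2

Let $l_*=\lceil\log_2n\rceil$. Use the blocks $B_l=[2^l,2^{l+1})$ for $0\le l<l_*$, and $B_{l_*}=[2^{l_*},\infty)$. Let $\mathcal M$ be the set of powers of two in $[n^{t(2p)},8n^{t(s)}]$.

A hyperparameter is a sequence $\theta=(M_0\le\dots\le M_{l_*})$ in $\mathcal M$. We set $w_j=(M_l/j)^{2p}$ on $B_l$. Then B.1 holds and $|\Theta|\lesssim n^2$.

For $M\in\mathcal M$, let $b(M)$ be the least number $b'\ge p$ with $M^{2b'+1}\ge n$. Note that $b(M)\le a+2p$. Define
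$$c_l(M)=(\log n)^2M\,(1\vee M2^{-l})^{2(b(M)-p)},\qquad\mathrm{pen}(\theta)=\sum_l\ \sum_{M\in\mathcal M,\,M\le M_l}c_l(M).$$
The cost $c_l(M)$ is nonincreasing in $l$. Take $\pi_\delta(\theta)\propto e^{-\mathrm{pen}(\theta)}\prod_j(1+w_j)^{1/2}$. The posterior of $\theta$ is then proportional to $e^{\Phi}$, where
$$\Phi(\theta)=\frac12\sum_jf_jZ_j^2-\mathrm{pen}(\theta).$$

Uniformly in $x$, w.h.p. we have $\Phi(\hat\theta)\ge\max\Phi-3\log n$ and $\sum_{j\le J}\xi_j^2\le J\log n$ for all $J\ge1$. We work on this event and write $\hat\theta=(M_l)$. Let $N$ be the power of two in $[n^t,2n^t)$.

*Step 1: all $M_l$ are at most $N$.* Suppose that $M=M_{l_*}>N$, and halve every entry equal to $M$. The penalty falls by $\sum_{l:M_l=M}c_l(M)$. On the affected blocks, $f_j$ falls by $\mathcal O(\min(j/M,M/j)^{2p})$.

Since $b(M)\le b$,
$$\sum_{B_l}y_j^2\lesssim n2^{-2b(M)l}\le M(M2^{-l})^{2b(M)} .$$
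So the signal in an affected block $l$ accounts for a loss of $\mathcal O(c_l(M)/\log^2n)$ in $\Phi$. The noise accounts for $\mathcal O(M\log n)$ in total. Hence $\Phi$ increases by more than $3\log n$, a contradiction.

It follows that $f_j\le1\wedge(N/j)^{2p}$. The noise and the posterior spread therefore contribute $\mathcal O_P(\delta N^{2a+1})=\mathcal O_P(\rho_\beta)$ to $\|\tilde x-x\|^2$.

*Step 2: the bias.* Blocks with $2^l>N$ contribute $\mathcal O(N^{-2\beta})$ in total. For $2^l\le N$, put $M'=2\max(M_l,2^l)\in\mathcal M$, and replace $M_{l'}$ by $M_{l'}\vee M'$ for all $l'\ge l$.

The penalty grows by $\mathcal O(c_l(M')\log n)$, and no $f_j$ decreases. On $B_l$ the new $w_j$ is at least $\max(1,4^pw_j)$, so $f_j$ grows by at least $r_j(1-4^{-p})/2$. Near-maximality of $\hat\theta$ and $y_j^2\le2Z_j^2+2\xi_j^2$ give
$$\sum_{B_l}r_jy_j^2\lesssim c_l(M')\log n .$$
Since $r_j\lesssim(2^l/M')^{2p}$ on $B_l$ and $M'\le2N$,
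$$\sum_{B_l}r_j^2x_j^2\lesssim\delta(\log n)^3M'^{\,2a+1}(2^l/M')^{2(a+2p-b(M'))}\lesssim(\log n)^3\rho_\beta .$$
Summing over the $\mathcal O(\log n)$ blocks completes the proof. ∎
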